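**• LETTER •**

Claude

*Autonomous unpublished manuscript*

# The price of linear convergence: message-size thresholds for initialization-free solvers of AXB = C with large RCC blocks

Dear editor,

A distributed solver for a matrix equation should exchange few variables and converge quickly. This letter asks how few variables are enough, and whether the two aims conflict.

Many solvers are available for $Ax=c$ [1, 2] and for the Sylvester equation [3]. For $AXB=C$ with the row-column-column (RCC) structure, Zeng et al. [4] used five matrix variables per agent. Cheng et al. [5] reduced these to four by an exact relaxation and proved a linear rate. Neither paper determines where such reductions must stop. Work on finite data rates counts bits for row-partitioned systems [6, 7]. The classical lower bounds on real-valued messages concern a common message space or two parties [8, 9] (see [10] for recent progress), and applying them to the cuts of a network does not give the answer.

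We study smooth semialgebraic algorithms whose states converge from every initialization. They may be nonlinear, periodic in time, and of any state dimension. The unknown is $p\times q$, the matrix $A$ has $m$ rows, and each agent holds at least $p$ rows of $A$ and $q$ columns of $B$. There are two contributions.

- For $p\le q$ or $p\ge 2q$, we determine exactly which message sizes permit linear convergence, on every graph. The condition is a packing of spanning trees.
- For $p\le q$, we determine which message sizes permit convergence at all, up to one spanning tree. This condition is governed by edge connectivity.

Between the two thresholds the equation can be solved, but only at a polynomial rate. On rings and complete graphs with $n$ agents, linear convergence costs a factor tending to $2-2/n$ in message size as $m$ grows.

*Graph theory.* The network is a loopless multigraph $\mathcal M$ on $\mathcal V=\{1,\dots,n\}$. Each edge is a *line*, which carries one real number per iteration in a direction fixed by the designer. A link that carries $w$ numbers in total consists of $w$ parallel lines.

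For $S\subset\mathcal V$, let $\partial S$ be the set of lines between $S$ and its complement. For a partition $\mathcal P$ of $\mathcal V$, let $\partial\mathcal P$ be the set of lines between different parts. The multigraph is $s$-edge-connected if $|\partial S|\ge s$ for all nonempty $S\ne\mathcal V$. By the theorem of Tutte and Nash-Williams [11], it contains $k$ edge-disjoint spanning trees if and only if

$$|\partial\mathcal P|\ge k(|\mathcal P|-1)\quad\text{for every partition }\mathcal P.\tag{1}$$

We say that $\mathcal M$ has *type* $(k,s)$ if it contains $k$ edge-disjoint spanning trees whose removal leaves an $s$-edge-connected multigraph.

**Assumption 1.** The multigraph $\mathcal M$ is connected, fixed and known to the designer, and $n\ge2$.

*Problem formulation.* Let $A\in\mathbb R^{m\times p}$, $B\in\mathbb R^{q\times r}$ and $C\in\mathbb R^{m\times r}$. The data $\theta=(A,B,C)$ are *admissible* if $\operatorname{rank}A=p$, $\operatorname{rank}B=q$, $\|A\|_2<1$ and $\|B\|_2<1$. The norm bounds serve only to fix step sizes. Every agent must find the least squares solution of $AXB=C$,

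$$X^*=H^{-1}A^{\rm T}ZG^{-1},\qquad H=A^{\rm T}A,\quad G=BB^{\rm T},\quad Z=CB^{\rm T}.$$

In the RCC structure, agent $i$ holds $\theta_i=(A_i,B_i,C_i)$. Here $A_i$ consists of $m_i$ rows of $A$, while $B_i$ and $C_i$ consist of the same $r_i$ columns of $B$ and $C$. For any other matrix with $m$ rows, the subscript $i$ selects the same rows as in $A_i$.

**Assumption 2.** $m_i\ge p$ and $r_i\ge q$ for all $i$.

We consider algorithms of the form

$$z_{i,t+1}=F_{i,t}(z_{i,t},\mu_{i,t},\theta_i),\tag{2}$$

where $\mu_{i,t}$ lists the values on the lines entering agent $i$. The state $z_i$ has any finite dimension. The estimate $X_i$ and the values on the outgoing lines are among its coordinates. The maps $F_{i,t}$ are $C^3$, semialgebraic, and periodic or constant in $t$. An *equilibrium* is a state fixed by all the updates.

**Definition 1.** Algorithm (2) is a *solver* if, for all admissible data, the state converges from every initial value, each $X_{i,t}$ tends to $X^*$, and the equilibria are Lyapunov stable. It *converges linearly* if, on each compact set of initial states and admissible data, $\max_i\|X_{i,t}-X^*\|=O(\gamma^t)$ uniformly for some $\gamma<1$. It *converges superpolynomially* if the same error is $O(t^{-K})$ for every $K$, uniformly on each such set.

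**Remark 1.** The algorithm of [5] has the form (2), with $4(m+p)q$ lines on every link. Both convergence of the state and freedom of initialization are needed for a meaningful question. If messages need not settle, a single scalar can be time-shared, as in [12]. If the initial state may be prescribed, the data can be sent once, one entry at a time.

Define

$$\nu_0=m\min\{p,q\}+2pq,\qquad \nu=\begin{cases}\nu_0,&p\le q,\\ \nu_0+q(q+1),&p>q.\end{cases}$$

Algorithm I uses $\nu$ spanning trees. A tree directed away from an agent broadcasts one scalar, and a tree directed toward an agent delivers one sum.

- If $p\le q$, then $mp$ trees broadcast the entries of $A$. Put $g_i(X)=A^{\rm T}(AXB_i-C_i)B_i^{\rm T}$.
- If $p>q$, then $mq$ trees deliver each entry of $Z$ to the owner of its row, and $q(q+1)$ trees sum and broadcast the symmetric matrix $G$. Put $g_i(X)=A_i^{\rm T}(A_iXG-Z_i)$.

The remaining $2pq$ trees broadcast $X_1$ and sum the $g_i$. With a common round-trip delay $\tau=O(n)$, agent 1 performs

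$$X_{1,t+1}=X_{1,t-\tau}-\sum_{i=1}^n g_i(X_{1,t-\tau}).\tag{3}$$

Our first result says that this count cannot be improved.

**Theorem 1.** Let Assumptions 1 and 2 hold. If $p\le q$ or $p\ge2q$, the following are equivalent.

(a) $\mathcal M$ contains $\nu$ edge-disjoint spanning trees.

(b) Some time-invariant solver with polynomial updates converges linearly.

(c) Some solver converges superpolynomially.

If $q<p<2q$, then (a) still implies (b), and (c) implies that $\mathcal M$ contains $\nu_0$ edge-disjoint spanning trees.

**Remark 2.** For $p\ge q$, the $m\times q$ substitution variable of [4, 5] cannot be replaced by anything smaller, although each cut needs to carry that amount only once. The lower bound uses Abelson's idea of measuring information by a mixed Hessian [9], together with reverse differentiation [13]. The additional ingredients are an identity forced by fast convergence (Lemma 2) and a count over all parts of a partition at once (Lemma 1).

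Algorithm II uses fewer lines. Let $p\le q$ and $s=mp+pq$, and suppose that $\mathcal M$ has type $(pq+1,s)$. Let $\mathcal M_0$ be the $s$-edge-connected remainder, with $N$ lines. There are vectors $v_e\in\mathbb R^{N-s}$, one for each line of $\mathcal M_0$, with two properties: any $N-s$ of them are independent, and $v_e\perp v_f$ whenever $e$ and $f$ have no common endpoint (Appendix C). Parametrize the $s$-dimensional space $\{\mu:\sum_e\mu_ev_e=0\}$ as $\mu_e=h_e^{\rm T}y$, with $y\in\mathbb R^s$.

Agent $i$ holds an estimate $y_i=(A^{(i)},X_i)\in\mathbb R^s$ of $(A,X^*)$. It sends $\mu_e=h_e^{\rm T}y_i$ on its outgoing lines in $\mathcal M_0$. Agent 1 uses $pq$ trees to obtain

$$g=\sum_i (A^{(i)})^{\rm T}(A^{(i)}X_iB_i-C_i)B_i^{\rm T},$$

and the last tree to obtain the scalar

$$\Delta=\Big\|\sum_e\mu_ev_e\Big\|^2+\sum_i\sum_{e\ni i}(\mu_e-h_e^{\rm T}y_i)^2+\sum_i\|A^{(i)}_i-A_i\|_{\rm F}^2+\|g\|_{\rm F}^2.\tag{4}$$

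One tree suffices because orthogonality makes the first term a sum of locally known terms. The agents then circulate $\Delta$ and the product $\Delta\cdot(A,X_1-g)$, one entry at a time. These signals vanish in the limit, so they can be superposed on the existing lines. Once per period, each agent sets

$$y_i\leftarrow y_i+\frac{\Delta}{1+\Delta^2}\big((A,X_1-g)-y_i\big).\tag{5}$$

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $p\le q$. If a solver exists, then $\mathcal M$ has type $(pq,\ mp+pq)$. Conversely, if $\mathcal M$ has type $(pq+1,\ mp+pq)$, then Algorithm II is a periodic solver whose error is $O(t^{-1/2})$, uniformly on compact sets.

To compare the thresholds, place $w$ lines on every link of a connected graph. Let $\lambda$ be the edge connectivity of the graph. Let $\sigma=\min_{|\mathcal P|\ge2}|\partial\mathcal P|/(|\mathcal P|-1)$ be its strength.

**Corollary 1.** Under the hypotheses of Theorem 2, a linearly convergent solver exists if and only if $w\ge(mp+2pq)/\sigma$. Any solver requires $w\ge(mp+2pq)/\lambda$, and some solver exists if $w\ge(mp+pq)/\lambda+pq+1$.

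As $m\to\infty$, the ratio of the two least widths therefore tends to $\lambda/\sigma$. This equals $2-2/n$ for rings and complete graphs. Two thresholds also occur for ordinary least squares.

**Theorem 3.** Let Assumption 1 hold. Consider $Ax=c$ with $\operatorname{rank}A=p$ and $\|A\|_2<1$, where each agent holds at least $p$ rows of $[A\ c]$. A linearly convergent solver exists if and only if $\mathcal M$ contains $2p$ edge-disjoint spanning trees. For the existence of any solver, type $(p,p)$ is necessary and type $(p+1,p)$ is sufficient.

**Remark 3.** The closest precedent for this gap is in testing the equality of bit strings. Alon, Efremenko and Sudakov [14] showed that nonlinear tests can save nearly half of the cost of a spanning tree. The first term of (4) is adapted from Vrana and Christandl [15], who applied the orthogonal representations of Lovász, Saks and Schrijver [16] to entanglement distillation. The view of an equilibrium as a locally checked certificate comes from message-space theory [8] and silent self-stabilization [17].

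**Remark 4.** Unlike the method of [5], our algorithms use the network topology, and for $p\le q$ they disclose $A$ to all agents. A number sent to several neighbors is counted once per line. Assumption 2 is used only in the lower bounds.

*Conclusion.* For RCC data with large blocks and $p\le q$ or $p\ge2q$, the least message size compatible with linear convergence is given exactly by a spanning-tree packing. For $p\le q$, accepting a polynomial rate can nearly halve it. We have not settled small blocks, the additive gap $q(q+1)$ for $q<p<2q$, the convergence threshold for $p>q$, or whether Algorithm II can be made time-invariant.

**Supporting information** Appendixes A–E, which follow the references, contain the proofs.

## Appendix A Sufficiency in Theorem 1

Assume (a). In a broadcast tree, each agent forwards the value it receives. In a summation tree, it forwards the sum of its own term and the incoming values. Every tree has depth less than $n$, so local shift registers can make all delays equal. These updates are polynomial and time-invariant.

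After a time $t_0=O(n)$ that does not depend on the initial state, all copies of $A$, or of $Z_i$ and $G$, are exact and (3) holds. In both cases

$$\sum_i g_i(X)=H(X-X^*)G.$$

The operator $E\mapsto HEG$ is symmetric with spectrum in $[\kappa,1)$, where $\kappa=\lambda_{\min}(H)\lambda_{\min}(G)>0$. Hence $\|X_{1,t}-X^*\|_{\rm F}$ is multiplied by at most $1-\kappa$ every $\tau+1$ iterations.

Every other register is then an affine function of finitely many past values of $X_1$. The state therefore converges to a unique equilibrium. The first $t_0$ iterates depend continuously on the initial state and the data, which gives stability and uniformity on compact sets. Thus (a) implies (b), and (b) clearly implies (c). ∎

## Appendix B Necessity in Theorem 1

We use the following facts here and in Appendix D. The limit of a trajectory of a solver is an equilibrium, by continuity and periodicity. Every equilibrium has $X_i=X^*$, since it can be taken as the initial state. By semialgebraic choice [18], one can select an equilibrium as a semialgebraic function of the data, or of the parameters of a semialgebraic family of data. Such a selection is $C^1$ on a dense open set of parameters.

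Assume (c). Put $\nu_*=\nu$ if $p\ge2q$, and $\nu_*=\nu_0$ otherwise. We prove that the total number $D$ of lines satisfies

$$D\ge(n-1)\nu_*.\tag{B1}$$

This is enough. Merging each part of a partition into one agent preserves both the solver and Assumption 2. Applying (B1) to the merged network gives (1) with $k=\nu_*$.

### B.1 A count for linear networks

A *linear network* consists of finite-dimensional spaces $L_1,\dots,L_n$ and $D'$ coupling equations $\ell_e(x_i)=\ell'_e(x_j)$. Here $x_i\in L_i$, $x_j\in L_j$, $i\ne j$, and $\ell_e,\ell'_e$ are linear forms. Let $\mathcal N\subset\bigoplus_iL_i$ be the solution space, and let $\chi_e$ be the common value of the two sides of equation $e$, viewed as a form on $\mathcal N$. A form on $\mathcal N$ is *known to $i$* if it is a linear function of $x_i$.

**Lemma 1.** Suppose that the $\chi_e$ span a space of dimension $\rho$, and that an $s$-dimensional space $\mathcal S$ of forms is known to every agent. Then $D'\ge\rho+(n-2)s$.

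*Proof.* For each $i$, fix a linear map $\alpha\mapsto\alpha^{[i]}$ that represents each $\alpha\in\mathcal S$ by a form on $L_i$. If $\alpha_1,\dots,\alpha_n\in\mathcal S$ have sum zero, then $\sum_i\alpha_i^{[i]}(x_i)$ vanishes on $\mathcal N$. Hence, for some $b\in\mathbb R^{D'}$,

$$\sum_i\alpha_i^{[i]}=\sum_e b_e(\ell_e-\ell'_e)\quad\text{on }\bigoplus_iL_i.$$

The vector $b$ determines the $\alpha_i$. The vectors $b$ obtained in this way therefore form a space $\mathcal U$ of dimension at least $(n-1)s$. Comparing the components on $L_i$ and restricting to $\mathcal N$ gives

$$\sum_{e\ni i}\pm b_e\chi_e=\alpha_i\in\mathcal S\quad\text{for every }i.$$

Choose a set of at least $\rho-s$ couplings whose forms $\chi_e$ are independent modulo $\mathcal S$. By the last display, a vector of $\mathcal U$ supported on this set is zero. Thus $(n-1)s+\rho-s\le D'$. ∎

### B.2 An identity forced by fast convergence

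Choose data at which the selected equilibrium is differentiable, and at which $X^*$ and all the $A_i$ and $B_i$ have full rank. Let $w=(z,\theta)$, with coordinates centered at this equilibrium and these data. Let $\Phi_i(w)$ list the residuals $F_{i,t}(z_i,\mu_i,\theta_i)-z_i$ over one period, and put $\Phi=(\Phi_i)_i$. Matrices are identified with vectors where needed.

**Lemma 2.** There are affine matrix-valued maps $Q_i$ such that

$$X_i-X^*(\theta)=Q_i(w)\Phi(w)+o(|w|^2).\tag{B2}$$

*Proof.* Let $P$ advance $w$ by one period, keeping $\theta$ fixed, and put $J=DP(0)$. An eigenvalue outside the unit disk would make the equilibrium unstable. Hence $\|J^j\|=O((1+j)^a)$ for some $a$.

For $k\ge1$, define the norm

$$|w|_k=\sup_{j\ge0}(1+1/k)^{-j}|J^jw|.$$

Then $|w|\le|w|_k=O(k^a)|w|$ and $|Jw|_k\le(1+1/k)|w|_k$. In this norm, the second and third derivatives of $P$ near $0$ are $O(k^a)$. Consequently $\|DP\|\le1+2/k$ on a ball of radius $ck^{-a-1}$, with $c>0$ independent of $k$. Orbits starting in the ball smaller by a factor ${\rm e}^2$ remain in this ball for $k$ steps. Along them, products of at most $k$ Jacobians have norm at most ${\rm e}^2$.

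Put $f_k(w)=X_i(P^kw)-X^*(\theta)$. By the chain rule, there is $K$ such that, for large $k$, the third derivative of $f_k$ is at most $k^K$ on $|w|\le k^{-K}$. By (c), $|f_k|\le\varepsilon_k$ there, where $\varepsilon_k$ decays faster than every power of $k$. Taylor's formula on the ball of radius $h=k^{-K-2}$ gives

$$\|Df_k(0)\|+\|D^2f_k(0)\|=O\big((\varepsilon_k+k^Kh^3)/h^2\big)=O(k^{-2}).$$

Since $f_{k+1}=f_k\circ P$, we have

$$f_{k+1}(w)-f_k(w)=\Big(\int_0^1Df_k\big(w+u(Pw-w)\big)\,du\Big)(Pw-w).$$

The value and the first derivative at $0$ of the integral are $O(k^{-2})$. The factor $Pw-w$ vanishes at $0$, so we may sum the second-order Taylor polynomials over $k$. This gives $f_0=Q(w)(Pw-w)+o(|w|^2)$ with $Q$ affine.

Finally, $Pw-w$ is a $C^2$ matrix times $\Phi(w)$. To see this, let $F_t$ denote one step acting on $w$, and apply the integral mean value formula successively to

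$$F_t(w')-w=\big(F_t(w')-F_t(w)\big)+\big(F_t(w)-w\big).$$

Replacing the resulting coefficient of $\Phi$ by its affine part gives (B2). ∎

### B.3 A linear network that computes a Hessian

Give agent $i$ an additional input $\xi_i\in\mathbb R^{p\times q}$ and a multiplier $\psi_i$. Define

$$\varphi=\Big\langle\sum_i\xi_i,X^*(\theta)\Big\rangle,\qquad \mathcal L=\sum_i\mathcal L_i,\qquad\mathcal L_i=\langle\xi_i,X_i\rangle+\psi_i^{\rm T}\Phi_i,$$

and let $\hat\psi=-\sum_iQ_i(w)^{\rm T}\xi_i$. Fix a base point with $w=0$ and $\psi=\hat\psi$. The values of the $\xi_i$ are chosen in B.4. Write $d$ for a first-order variation at this point, and consider the linear equations

$$d\Phi=0,\qquad d(\nabla_z\mathcal L)=0.\tag{B3}$$

**Lemma 3.** Every choice of the inputs $(d\theta_i,d\xi_i)_i$ extends to a solution of (B3). Every solution satisfies

$$dX_i=d(\nabla_{\xi_i}\varphi),\qquad d(\nabla_{\theta_i}\mathcal L_i)=d(\nabla_{\theta_i}\varphi).\tag{B4}$$

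*Proof.* Differentiating the selected equilibrium gives, for each $d\theta$, a variation $dz$ with $d\Phi=0$. In particular, the range of $D_\theta\Phi$ lies in that of $D_z\Phi$.

Now let $d\Phi=0$. Then (B2) gives $dX_i=dX^*$, which is the first identity. It also shows that $\mathcal L|_{\psi=\hat\psi}-\varphi$ has zero Hessian at the base point. The $w$-gradient of this function is

$$\nabla_w\mathcal L+(D_w\hat\psi)^{\rm T}\Phi-\nabla_w\varphi.$$

The middle term has zero variation because $\Phi=0$ and $d\Phi=0$. Thus $d\psi=d\hat\psi$ satisfies both (B3) and (B4).

Any other $d\psi$ solving (B3) differs from $d\hat\psi$ by a vector orthogonal to the range of $D_z\Phi$. That vector is also orthogonal to the range of $D_\theta\Phi$, so (B4) still holds. ∎

System (B3) is a linear network with $2D$ couplings. Indeed, let line $e$ run from $j$ to $i$. It makes $\mathcal L_i$ depend on one coordinate $\mu_e$ of $z_j$, and it adds one term $\pi_e=\partial\mathcal L_i/\partial\mu_e$ to $\nabla_{z_j}\mathcal L$. Give both endpoints copies of $d\mu_e$ and $d\pi_e$, and equate the copies. All other equations are then local and define the spaces $L_i$.

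Let $\mathcal H$ be the Hessian of $\varphi$, divided into blocks according to the inputs $(\theta_i,\xi_i)$. Write $-i$ for the agents other than $i$, and put $\rho_i=\operatorname{rank}\mathcal H_{i,-i}=\operatorname{rank}\mathcal H_{-i,i}$.

Suppose that all coupling forms vanish on some solution. Keeping the variables of agent $i$ and setting all the others to zero gives another solution. By (B4), the input of agent $i$ then lies in $\ker\mathcal H_{-i,i}$. Since every input extends to a solution, the coupling forms have rank at least $\sum_i\rho_i$. If $s$ independent forms are known to every agent, Lemma 1 gives

$$2D\ge\sum_i\rho_i+(n-2)s.\tag{B5}$$

### B.4 The ranks for RCC data

Write $X=X^*$, and put

$$\Xi=H^{-1}\Big(\sum_i\xi_i\Big)G^{-1},\quad W=A\Xi,\quad R=Z-AXG,\quad M=W^{\rm T}AX+X^{\rm T}A^{\rm T}W.$$

Choose the $\xi_i$ so that $\Xi$ has full rank and, if $p\ge2q$, so that $[\Xi\ X]$ has rank $2q$. Differentiating the normal equation $A^{\rm T}(C-AXB)B^{\rm T}=0$ gives

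$$\nabla_{\xi_i}\varphi=X,\qquad \nabla_{C_i}\varphi=WB_i,\qquad\nabla_{B_i}\varphi=W^{\rm T}C_i-MB_i,$$

$$\nabla_{A_i}\varphi=R_i\Xi^{\rm T}-W_iGX^{\rm T}.$$

By (B4), agent $i$ knows the variations of these four matrices and of its own inputs. Since $B_i$ has full row rank, it knows $dW$ and then $dM$. Since $W_i=A_i\Xi$ and $A_i$ has full column rank, it knows $d\Xi$, and hence $(dA)\Xi$. If $p\ge2q$, the last gradient determines $d(W_iG)$. As $W_i$ has rank $q$, agent $i$ then knows $dG$ as well.

Next, keep the inputs of agent $i$ fixed and take $j\ne i$. We can prescribe

$$dA_{-i},\quad dG,\quad dZ_i,\quad dX,\quad d\Xi$$

independently, with $dG$ symmetric. To do so, vary in turn $A_{-i}$, the matrix $B_j$, row block $i$ of $C_j$, row block $j$ of $C_j$, and $\xi_j$. Each step is onto because $A_j$ and $B_j$ have full rank, and it leaves the earlier quantities unchanged.

Take $dG=0$ first. Then $\mathcal H_{i,-i}$ determines the independent quantities $dX$, $d\Xi$, $(dA_{-i})\Xi$ and $(dZ_i)\Xi^{\rm T}$. Therefore

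$$\rho_i\ge2pq+(m-m_i)\min\{p,q\}+m_i\min\{p,q\}=\nu_0.$$

When all inputs vary, $dX$, $d\Xi$ and $(dA)\Xi$ provide $\nu_0$ independent forms known to every agent.

If $p\ge2q$, both lists can be extended by $dG$ and $dM$. Indeed, $(dA_j)X$ can be chosen independently of $(dA_j)\Xi$. Its contribution $W_j^{\rm T}(dA_j)X+X^{\rm T}(dA_j)^{\rm T}W_j$ to $dM$ is an arbitrary symmetric matrix. This adds $q(q+1)$ to both counts.

In all cases $\rho_i\ge\nu_*$, and we may take $s=\nu_*$. Then (B5) gives $2D\ge(2n-2)\nu_*$, which is (B1). ∎

## Appendix C Sufficiency in Theorem 2

*The vectors $v_e$.* We use the following theorem of [16]. If a graph on $N>s$ vertices is $s$-connected, its vertices can be assigned vectors in $\mathbb R^{N-s}$ so that nonadjacent vertices receive orthogonal vectors and any $N-s$ of the vectors are independent.

Deleting fewer than $s$ lines leaves $\mathcal M_0$ connected, so the theorem applies to its line graph. If $N=s$, take all $v_e=0$. A vector $\mu$ with $\sum_e\mu_ev_e=0$ that vanishes in $s$ coordinates is zero. Every agent meets at least $s$ lines of $\mathcal M_0$, so the vectors $h_e$ with $e\ni i$ span $\mathbb R^s$.

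*Implementation.* Direct the $pq+1$ trees toward agent 1. Direct one spanning tree of $\mathcal M_0$ away from agent 1, and the other lines arbitrarily. The resulting digraph is strongly connected. The $y_i$ are held fixed during each period, which has three stages.

1. The lines are assigned their *base values*: the $\mu_e$, the partial sums of $g$, and the partial sums of the first three terms of (4). Each product $\langle v_e,v_f\rangle\mu_e\mu_f$ with a nonzero coefficient is assigned to a common endpoint of $e$ and $f$. Both ends of each line store its base value, and agent 1 computes $\Delta$.
2. The agents relay $\Delta$, and then the entries of $\Delta A_i$ and $\Delta(X_1-g)$, to everyone on a fixed schedule. To relay a number, the sender adds it to the base value of the line for one iteration, and the receiver subtracts that base value.
3. Each agent performs (5).

Each intermediate quantity has its own register, which is rewritten once per period before it is used. All updates are rational with no real poles.

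*Convergence.* Put $\eta=\Delta/(1+\Delta^2)\in[0,\tfrac12]$, and define

$$u=\sum_i\big(\|A^{(i)}-A\|_{\rm F}+\|X_i-X_1\|_{\rm F}\big),\qquad\varepsilon=\|X_1-X^*\|_{\rm F}.$$

A superscript $+$ denotes the value after one period. All constants below are positive and uniform on compact sets of initial states and admissible data.

By (5), $u^+=(1-\eta)u$ and $X_1^+=X_1-\eta g$. Since $u$ does not increase,

$$\|g-H(X_1-X^*)G\|_{\rm F}\le c_0u(1+\varepsilon).$$

With $\kappa$ as in Appendix A, it follows that

$$\varepsilon^+\le(1-\kappa\eta)\varepsilon+c_0\eta u(1+\varepsilon).$$

The sum of $\eta u$ over all periods is at most the initial value of $u$. Hence $\varepsilon$ stays bounded, and $c_0(1+\varepsilon)\le c_1$ for some $c_1$. The function $V=\varepsilon+2c_1u$ then satisfies

$$V^+\le(1-\kappa\eta/2)V.$$

The first three terms of (4) are a nonnegative quadratic form in the deviations $y_i-(A,X_1)$. Suppose that this form vanishes. The first term gives $\mu_e=h_e^{\rm T}y$ for some $y$. The second gives $y_i=y$ for all $i$, and the third gives $y=(A,X_1)$. The form is therefore at least $c_2u^2$.

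Also $\kappa\varepsilon\le\|g\|_{\rm F}+c_1u$, so $\Delta\ge c_3V^2$. Since $\Delta$ is bounded, we obtain $V^+\le(1-c_4V^2)V$. While $V$ is positive, $V^{-2}$ thus increases by at least $2c_4$ per period. Hence $V=O(t^{-1/2})$.

After the first period, every other register is a fixed polynomial in the data and a recent value of $(y_i)_i$. Every line carries its base value plus a term that tends to zero with $\Delta$. The entire state therefore converges, to a limit that depends neither on the phase nor on the initial state. Monotonicity of $V$ and continuity of the updates give Lyapunov stability. ∎

## Appendix D Necessity in Theorem 2

Put $k=pq$ and $s=mp+pq$. Fix $B$ with $B_iB_i^{\rm T}=I/(2n)$ for all $i$. Consider parameters $(A,X,T)$ such that $\|A\|_{\rm F}<1/2$, every $A_i$ has rank $p$, $X$ has rank $p$, and $T=(T_i)_i$ consists of $p\times q$ matrices with sum zero. Define

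$$C_i=\big(AX+I_iA_i(A_i^{\rm T}A_i)^{-1}T_i\big)B_i,$$

where $I_i\in\mathbb R^{m\times m_i}$ inserts the rows of agent $i$. The normal equation shows that the least squares solution is $X$. Select an equilibrium semialgebraically, and let $\mu_e(A,X,T)$ be its value on line $e$. For $S\subset\mathcal V$, write $T_S=\sum_{i\in S}T_i$.

**Lemma 4.** For each nonempty $S\ne\mathcal V$, the values $(\mu_e)_{e\in\partial S}$ determine $(A,X,T_S)$.

*Proof.* Suppose that $(A,X,T)$ and $(A',X',T')$ give the same values on $\partial S$. Give the agents in $S$ their data and states from the first instance, and give the agents in $U=\mathcal V\setminus S$ theirs from the second. The spliced data are admissible, and the spliced state is an equilibrium for them. All its estimates equal the least squares solution of the spliced data. This solution is therefore $X=X'$.

Put $E=A'-A$, and let subscripts on $A$, $A'$ and $E$ select the rows of a set of agents. The normal equation of the spliced data is

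$$\big(|U|A_S^{\rm T}E_S-|S|(A'_U)^{\rm T}E_U\big)X+T_S-T'_S=0.$$

Exchanging the two instances gives

$$\big(-|U|(A'_S)^{\rm T}E_S+|S|A_U^{\rm T}E_U\big)X+T'_S-T_S=0.$$

Adding the two equations yields $(|U|E_S^{\rm T}E_S+|S|E_U^{\rm T}E_U)X=0$. Since $X$ has a right inverse, $E=0$. Then $T_S=T'_S$. ∎

Choose a parameter point near which $\mu$ is $C^1$ and each map $(\mu_e)_{e\in\partial S}$ has constant rank. By Lemma 4 and the constant rank theorem, the span of $\{d\mu_e:e\in\partial S\}$ contains the entries of $dA$, $dX$ and $dT_S$.

For a set $F$ of lines, let $\varrho_1(F)$ be the rank of the forms $d\mu_e$, $e\in F$, restricted to the subspace $\{dA=0,\ dX=0\}$. The preceding observation gives

$$|\partial S|\ge s+\varrho_1(\partial S),\qquad\varrho_1(\partial\mathcal P)\ge k(|\mathcal P|-1).\tag{D1}$$

The second inequality holds because the entries of $dT_S$, $S\in\mathcal P$, span a space of dimension $k(|\mathcal P|-1)$.

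We use two standard results from [11]. First, the sets of lines that are unions of $k$ forests are the independent sets of a matroid, with rank function

$$\varrho_2(F)=\min_{\mathcal P}\big\{|F\cap\partial\mathcal P|+k(n-|\mathcal P|)\big\}.$$

Second, by Edmonds' intersection theorem, the largest set independent for both $\varrho_1$ and $\varrho_2$ has size $\min_F\{\varrho_1(F^c)+\varrho_2(F)\}$.

Given $F$, take a partition $\mathcal P$ attaining $\varrho_2(F)$. Then (D1) yields

$$\varrho_1(F^c)+\varrho_2(F)\ge\varrho_1(\partial\mathcal P)+k(n-|\mathcal P|)\ge k(n-1).$$

So there is a common independent set $\mathcal B$ of size $k(n-1)$. Being a union of $k$ forests, it consists of $k$ edge-disjoint spanning trees. Being independent for $\varrho_1$, it satisfies $|\mathcal B\cap\partial S|\le\varrho_1(\partial S)$. By (D1), at least $s$ lines of every cut lie outside $\mathcal B$. Hence $\mathcal M$ has type $(k,s)$. ∎

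## Appendix E Proofs of Corollary 1 and Theorem 3

*Corollary 1.* The first statement follows from Theorem 1 and (1). A multigraph of type $(pq,mp+pq)$ has at least $mp+2pq$ lines in every cut, which gives the second. For the third, reserve $pq+1$ lines on each link of one spanning tree. At least $(w-pq-1)\lambda\ge mp+pq$ lines remain in every cut, so Theorem 2 applies. ∎

*Theorem 3.* For sufficiency, use Algorithms I and II with $g_i(x)=A_i^{\rm T}(A_ix-c_i)$, and omit all copies of $A$ and the third term of (4). Appendixes A and C apply with $q=1$, $G=1$, $y_i=x_i$ and $s=p$.

For the necessity of $2p$ trees, Sections B.1–B.3 apply unchanged. Now $\nabla_{\xi_i}\varphi=x^*$ and $\nabla_{c_i}\varphi=A_i\Xi$, where $\Xi=H^{-1}\sum_i\xi_i$. Every agent therefore knows $dx^*$ and $d\Xi$. These can be prescribed independently by varying $c_j$ and $\xi_j$ for any one $j$. Hence (B5) holds with $\rho_i\ge2p$ and $s=2p$, and $D\ge2p(n-1)$. Merging the parts of each partition gives (1) with $k=2p$.

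For the necessity of type $(p,p)$, fix $A$ with all blocks of rank $p$, and put $c_i=A_ix+A_i(A_i^{\rm T}A_i)^{-1}T_i$ with $\sum_iT_i=0$. Splicing as in Lemma 4 shows that the values on $\partial S$ determine $(x,T_S)$. The rest of Appendix D applies with $k=s=p$. ∎
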